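\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbf R}
\newcommand{\BB}{\mathbb B}
\newcommand{\dom}{\mathbf{dom}\,}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oF}{\overline{F}}

\title{\bf A Short Proof of Linear Convergence of the Variable Bregman Proximal Gradient Method under Level-set Subdifferential Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Deng proved that, under a level-set subdifferential error bound, the variable Bregman proximal gradient (VBPG) method for nonconvex and nonsmooth problems converges $Q$-linearly in function values and $R$-linearly in iterates. We give a short, self-contained proof. The existing proofs confine the iterates to a neighborhood by induction, deduce convergence from finite length, and then sum a geometric series. We replace these three stages by one observation. The distance to an accumulation point, truncated at the radius of the error bound, minus a multiple of the square root of the function-value gap, is eventually nondecreasing. It tends to zero along a subsequence, so it is eventually nonpositive. No envelope function, auxiliary error bound condition or subdifferential calculus is used. The theorem is recovered in full, with an explicit rate and an explicit starting index.
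\end{abstract}

\section{Introduction}
We are concerned with the composite minimization problem
\begin{equation}
\mbox{(P)}\qquad \min_{x\in\RR^n}\quad F(x)=f(x)+g(x),
\end{equation}
in which $f$ has a Lipschitz gradient, $g$ is lower semicontinuous (l.s.c.), and neither function has to be convex. A typical instance is a smooth loss plus a nonconvex sparsity penalty.

The variable Bregman proximal gradient (VBPG) method, which descends from Cohen's auxiliary problem principle \cite{Cohen}, treats (P) by the iteration
\begin{equation}\label{eq:vbpg}
x^{k+1}\in\arg\min_{u\in\RR^n}\Big\{\langle\nabla f(x^k),u-x^k\rangle+g(u)+\frac{1}{\epsilon^k}D^k(x^k,u)\Big\}.
\end{equation}
The Bregman distance $D^k$ may change at every step. Quadratic choices give the proximal gradient method and its variable metric versions.

Without strong convexity, linear rates for such methods usually come from an error bound of Luo--Tseng type \cite{LT} or from the Kurdyka--{\L}ojasiewicz (KL) property \cite{AB,ABS,FGP}. Zhu and Deng \cite{ZD} introduced the level-set subdifferential error bound, which controls the distance to a level set of $F$ by the size of the subgradients. Their main theorem \cite[Theorem 5.1]{ZD} says that if a VBPG sequence converges to a point where this bound holds with exponent $\gamma\in(0,1]$, then $\{F(x^k)\}$ converges $Q$-linearly and $\{x^k\}$ converges $R$-linearly. By \cite[Proposition 5.1]{ZD}, it suffices that the point be an accumulation point. For weakly convex or prox-regular functions the bound implies the KL property at a critical point \cite{Bai,Wang}. For general l.s.c.\ functions it does not \cite[Proposition 7.2]{ZD}.

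The proof in \cite{ZD} rests on about a dozen preliminary results. The simplest earlier proof that we know is due to Zhu, Deng, Li and Zhao \cite{ZDLZ}, who shortened the argument and removed a continuity assumption on $g$. Both proofs face the same obstacle: the error bound is valid only in a ball, and the iterates might leave that ball. Both meet it with an induction modeled on KL theory \cite{AB,ABS}, which bounds the length of the path and keeps the path in the ball at the same time. The uniformization of Bolte, Sabach and Teboulle \cite{BST} avoids such an induction in KL theory, but it assumes the inequality at every accumulation point.

Is it necessary to keep the iterates in the ball before estimating them? We show that it is not. Our proof has two parts.
\begin{itemize}
\item[(i)] A step that \emph{ends} in the ball contracts the function-value gap, and its length is at most a constant times the decrease of the square root of that gap. It does not matter where the step starts.
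\item[(ii)] Only steps that end in the ball can decrease the distance to the center, once that distance is truncated at the radius. So the truncated distance obeys a telescoping inequality at \emph{every} late step.
\end{itemize}
Part (ii) gives confinement, convergence and the rate of the iterates at once. Part (i) condenses known estimates, which we prove again in full and credit in Section~\ref{sec:connections}.

Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:conv} and~\ref{sec:rate} contain the whole proof. Section~\ref{sec:connections} compares the statement and the proof with earlier work.

\section{Notations and preliminaries}\label{sec:pre}
We write $\BB(\ox;\eta)$ for the open Euclidean ball with center $\ox$ and radius $\eta$, and $[F\le t]$ for the set $\{x: F(x)\le t\}$. The distance to the empty set is $+\infty$. For $x\in\dom F$, the proximal subdifferential $\partial_PF(x)$ consists of the vectors $\xi$ for which there is $\rho>0$ with
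\[
F(u)\ge F(x)+\langle\xi,u-x\rangle-\rho\|u-x\|^2\quad\mbox{for all $u$ near $x$}.
\]
It is contained in the limiting subdifferential. Hence a proximal critical point, meaning a point with $0\in\partial_PF(x)$, is also a limiting critical point.

\begin{assumption}\label{as1}
The functions $f,g:\RR^n\to(-\infty,\infty]$ are proper and l.s.c. The set $\dom f$ is convex, and $f$ is differentiable on it with an $L$-Lipschitz gradient.
\end{assumption}

We use one fact from calculus. If $\phi$ has an $\ell$-Lipschitz gradient on a convex set, then integration along a segment gives, for $x$ and $u$ in that set,
\begin{equation}\label{eq:taylor}
\phi(u)\le\phi(x)+\langle\nabla\phi(x),u-x\rangle+\frac{\ell}{2}\|u-x\|^2 .
\end{equation}

\subsection{Variable Bregman distances and VBPG sequences}
The distance in \eqref{eq:vbpg} is $D^k(x,u)=K^k(u)-K^k(x)-\langle\nabla K^k(x),u-x\rangle$.

\begin{assumption}\label{as2}
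Every $K^k:\RR^n\to\RR$ is strongly convex with modulus $m>0$ and has an $M$-Lipschitz gradient. The step sizes satisfy $0<\underline{\epsilon}\le\epsilon^k\le\overline{\epsilon}$, where $\overline{\epsilon}L<m$.
\end{assumption}

In particular $D^k(x,u)\ge\frac m2\|u-x\|^2$. A \emph{VBPG sequence} is a sequence $\{x^k\}_{k\ge0}$ in $\dom f$ that satisfies \eqref{eq:vbpg}, with any choice among the minimizers. Since $g$ is proper, $F(x^k)$ is finite for $k\ge1$. We put
\[
s_k=\|x^{k+1}-x^k\|,\qquad a=\frac12\Big(\frac{m}{\overline{\epsilon}}-L\Big),\qquad b=\frac12\Big(\frac{M}{\underline{\epsilon}}+L\Big),
\]
so that $0<a\le b$.

\subsection{The level-set subdifferential error bound}
\begin{definition}[{\cite[Definition 3.1]{ZD}}]
Let $\ox\in\dom F$, $\oF=F(\ox)$ and $d(x)=\dist(x,[F\le\oF])$. The level-set subdifferential error bound holds at $\ox$ with exponent $\gamma>0$ and constants $c,\eta,\nu>0$ if
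\begin{equation}\label{eq:eb}
d(x)^\gamma\le c\,\dist\big(0,\partial_PF(x)\big)\quad\mbox{whenever $x\in\BB(\ox;\eta)$ and $\oF<F(x)<\oF+\nu$}.
\end{equation}
\end{definition}

\section{Convergence analysis of VBPG}\label{sec:conv}
The following lemma is all that we need to know about the method.

\begin{lemma}[One step of VBPG]\label{lem:step}
Under Assumptions~\ref{as1} and~\ref{as2}, a VBPG sequence satisfies, for every $k$,
\begin{align}
&F(x^{k+1})+as_k^2\le F(u)+b\|u-x^k\|^2\qquad\forall u\in\RR^n,\label{eq:compare}\\
&\dist\big(0,\partial_PF(x^{k+1})\big)\le 2b\,s_k.\label{eq:subgrad}
\end{align}
\end{lemma}

\begin{proof}
Write $x=x^k$ and $y=x^{k+1}$. For $u\in\dom f$ let
\[
h(u)=\frac1{\epsilon^k}D^k(x,u)-\big[f(u)-f(x)-\langle\nabla f(x),u-x\rangle\big].
\]
Then $h(x)=0$, $\nabla h(x)=0$, and $\nabla h$ is $2b$-Lipschitz. On $\dom f$ the objective in \eqref{eq:vbpg} equals $F+h-f(x)$, so
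\[
F(y)+h(y)\le F(u)+h(u).
\]
Applying \eqref{eq:taylor} at $x$ to $f$ and to $h$ gives $h(y)\ge as_k^2$ and $h(u)\le b\|u-x\|^2$, and \eqref{eq:compare} follows. Applying \eqref{eq:taylor} at $y$ to $h$ gives instead
\[
F(u)\ge F(y)-\langle\nabla h(y),u-y\rangle-b\|u-y\|^2 .
\]
This inequality and \eqref{eq:compare} are trivial for $u\notin\dom f$. Thus $-\nabla h(y)\in\partial_PF(y)$, and $\|\nabla h(y)\|=\|\nabla h(y)-\nabla h(x)\|\le2bs_k$.
\end{proof}

\begin{proposition}[Accumulation points]\label{prop:acc}
Under Assumptions~\ref{as1} and~\ref{as2}, let $\ox$ be an accumulation point of a VBPG sequence. Then $\{F(x^k)\}$ is nonincreasing, it converges to the finite value $F(\ox)$, and $0\in\partial_PF(\ox)$.
\end{proposition}

\begin{proof}
By \eqref{eq:compare} with $u=x^k$, the values $F(x^k)$ are nonincreasing. Let $F_\infty<+\infty$ be their limit. Along a subsequence with $x^k\to\ox$, lower semicontinuity and \eqref{eq:compare} give
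\[
F(\ox)\le F_\infty\le F(u)+b\|u-\ox\|^2\qquad\forall u\in\RR^n.
\]
Hence $0\in\partial_PF(\ox)$, and the choice $u=\ox$ shows that $F_\infty=F(\ox)$.
\end{proof}

\section{Linear convergence of $\{F(x^k)\}$ and $\{x^k\}$ under the level-set subdifferential error bound}\label{sec:rate}

\begin{theorem}[Local linear convergence]\label{thm:main}
Under Assumptions~\ref{as1} and~\ref{as2}, let $\ox$ be an accumulation point of a VBPG sequence $\{x^k\}$. Suppose that \eqref{eq:eb} holds at $\ox$ with $\gamma\in(0,1]$. Put $r_k=F(x^k)-\oF$ and
\[
\theta=1+2bc\,\eta^{1-\gamma},\qquad \kappa=b\theta^2,\qquad \beta=1-\frac a\kappa\in(0,1),\qquad C=\frac{2\sqrt\kappa}{a}.
\]
Then there is an index $k_0$ with $r_{k_0}<\min\{\nu,\eta^2/C^2\}$, and for any such index
\begin{equation}\label{eq:main}
r_{k+1}\le\beta r_k\qquad\mbox{and}\qquad\|x^k-\ox\|\le C\sqrt{r_k}\qquad\forall k\ge k_0 .
\end{equation}
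Thus $\{F(x^k)\}$ converges $Q$-linearly to $\oF$, and $\{x^k\}$ converges $R$-linearly to the proximal critical point $\ox$:
\[
\|x^k-\ox\|\le C\sqrt{r_{k_0}}\;\beta^{(k-k_0)/2}\qquad\forall k\ge k_0.
\]
Moreover, $\sum_{k\ge1}r_k<\infty$ and $\sum_{k\ge0}s_k<\infty$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:acc}, $\ox$ is a proximal critical point and $r_k\downarrow0$, so $k_0$ exists. Let $k\ge k_0$.

\medskip\noindent
\emph{Step 1: a step that ends in the ball.} Suppose that $x^{k+1}\in\BB(\ox;\eta)$. Then $d(x^{k+1})^\gamma\le2bc\,s_k$. This follows from \eqref{eq:eb} and \eqref{eq:subgrad} if $r_{k+1}>0$, and the left side vanishes if $r_{k+1}=0$. Since $d(x^{k+1})\le\|x^{k+1}-\ox\|<\eta$,
\[
d(x^k)\le s_k+d(x^{k+1})\le s_k+\eta^{1-\gamma}d(x^{k+1})^\gamma\le\theta s_k .
\]
Let $e_k=r_{k+1}+as_k^2$. In \eqref{eq:compare}, the choice $u=x^k$ gives $e_k\le r_k$, and the infimum over $u\in[F\le\oF]$ gives $e_k\le b\,d(x^k)^2$. So
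\begin{equation}\label{eq:key}
e_k\le r_k\qquad\mbox{and}\qquad e_k\le\kappa s_k^2 .
\end{equation}
Consequently $r_{k+1}=e_k-as_k^2\le\beta e_k$, and
\[
as_k^2=\big(\sqrt{e_k}+\sqrt{r_{k+1}}\big)\big(\sqrt{e_k}-\sqrt{r_{k+1}}\big)\le2\sqrt\kappa\,s_k\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big).
\]
We conclude that
\begin{equation}\label{eq:inside}
r_{k+1}\le\beta r_k\qquad\mbox{and}\qquad s_k\le C\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big),
\end{equation}
the second inequality being trivial if $s_k=0$.

\medskip\noindent
\emph{Step 2: the truncated distance.} Let $\delta_k=\min\{\|x^k-\ox\|,\eta\}$. For every $k\ge k_0$,
\[
\delta_k-\delta_{k+1}\le C\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big).
\]
Indeed, if $x^{k+1}\in\BB(\ox;\eta)$, the left side is at most $s_k$ and \eqref{eq:inside} applies. Otherwise $\delta_{k+1}=\eta$ and the left side is at most $0$.

So $\{\delta_k-C\sqrt{r_k}\}_{k\ge k_0}$ is nondecreasing. It tends to $0$ along a subsequence, because $\ox$ is an accumulation point. Therefore all its terms are nonpositive:
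\[
\delta_k\le C\sqrt{r_k}<\eta\qquad\forall k\ge k_0 .
\]
Hence $\|x^k-\ox\|=\delta_k<\eta$ for all $k\ge k_0$, and \eqref{eq:inside} holds for all these $k$. This proves \eqref{eq:main}, and with it both rates and $\sum_{k\ge1} r_k<\infty$. Summing the second inequality of \eqref{eq:inside} gives $\sum_{k\ge k_0}s_k\le C\sqrt{r_{k_0}}$.
\end{proof}

\begin{remark}\label{rem:kappa}
The error bound serves only to prove $e_k\le\kappa s_k^2$. The conclusions therefore hold for any $\kappa>a$ and any $k_0$ with the following two properties, where $\beta$ and $C$ are defined from $\kappa$ as above: $C\sqrt{r_{k_0}}<\eta$, and $e_k\le\kappa s_k^2$ whenever $k\ge k_0$ and $x^{k+1}\in\BB(\ox;\eta)$.
\end{remark}

\section{Connections with known results in the literature}\label{sec:connections}
Nothing in this section is needed for the proof of Theorem~\ref{thm:main}.

\subsection{The earlier statements and their constants}
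Theorem 5.1 of \cite{ZD} has all the hypotheses of Theorem~\ref{thm:main}. It also assumes that $F$ is level-bounded, that $g$ is continuous on a convex domain, and that $x^k\to\ox$. Its conclusions are the $Q$-linear rate, the summability of $\{r_k\}$, and the $R$-linear convergence to a limiting critical point, which is proximal critical when $D^k$ is fixed and $\epsilon^k$ converges. Theorem~\ref{thm:main} contains all of them, and also the finite length property in \cite[Proposition 5.1]{ZD}.

\begin{remark}[The rate and the starting index of \cite{ZD}]
The specific constants are recovered too. The ratio obtained in \cite{ZD} is $\kappa'/(\kappa'+a)$, for a constant $\kappa'$ that satisfies\footnote{Lemma 4.1 of \cite{ZD} prints $a=\frac12(m/L-\overline{\epsilon})$. Its proof yields the value used here and in \cite{ZDLZ}. We also take the parameter $N$ of \cite{ZD} to be at least $1$, as the proof of Theorem 3.1 there requires.}
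\[
\kappa'\ge(b+L)\theta_1^2,\qquad \theta_1=1+(2bc)^{1/\gamma}(\eta/2)^{1/\gamma-1}.
\]
The starting index there satisfies
\[
r_{k_0}<\nu,\qquad \|x^{k_0}-\ox\|+\frac{2(\sqrt a+\sqrt{\kappa'})}{a}\sqrt{r_{k_0}}<\sigma<\frac\eta2 .
\]
For $k\ge k_0$ we then have $s_k\le\sqrt{r_k/a}<\eta/2$. If $x^{k+1}\in\BB(\ox;\eta)$, it follows that $d(x^k)\le s_k+(2bc\,s_k)^{1/\gamma}\le\theta_1s_k$, and so $e_k\le\kappa's_k^2$. Thus Remark~\ref{rem:kappa} applies with $\kappa=\kappa'$. From the same index $k_0$ on, the iterates lie in $\BB(\ox;\sigma)$ and the gap contracts with ratio $1-a/\kappa'<\kappa'/(\kappa'+a)$.
\end{remark}

\begin{remark}[The value proximity error bound]
Theorem 3.1 of \cite{ZDLZ} assumes, in place of \eqref{eq:eb}, that $r_{k+1}\le\kappa's_k^2$ whenever $x^{k+1}\in\BB(\ox;\eta)$ and $0<r_{k+1}<\nu$. Remark~\ref{rem:kappa} with $\kappa=\kappa'+a$ and $k_0$ large gives that theorem as well, with the same ratio $\kappa'/(\kappa'+a)$.
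\end{remark}

\subsection{The earlier proofs and the origin of the ideas}
The proofs of \cite[Proposition 5.1]{ZD} and \cite[Proposition 3.2]{ZDLZ} start from an iterate that lies well inside the ball. Under an induction hypothesis, they use concavity and the arithmetic--geometric mean inequality to derive
\[
2s_k\le s_{k-1}+\frac{2\sqrt{\kappa'}}{a}\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big).
\]
They sum this recursion to place the next iterate in the ball. Convergence then follows from finite length, and the $R$-linear rate from a second summation. Step 2 above, together with the second inequality of \eqref{eq:inside}, replaces all of this. Because Step 1 asks nothing about the location of $x^k$, we also need no shrunken neighborhoods and no Property (A) of \cite{ZD}. The envelope and gap functions, the lemma on projections onto level sets, the sum rule and the closedness of the limiting subdifferential are not used either.

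The other ingredients have the following sources.
\begin{itemize}
\item[(i)] Writing \eqref{eq:vbpg} as the minimization of $F+h$ is the proximal point interpretation of Zhou, Liang and Shen \cite[Theorem 1]{ZLS}. See \cite{ATP} for the nonconvex case and \cite{Mairal} for the related first-order surrogates. Estimate \eqref{eq:subgrad} is \cite[Proposition 2.3(ii)]{ZD}.
\item[(ii)] The passage to the limit that proves proximal criticality for l.s.c.\ $g$ and variable $D^k$ appears in \cite[Proposition 3.1]{ZDLZ}.
\item[(iii)] The derivation of \eqref{eq:key} condenses Proposition 3.1 and Theorem 3.1 of \cite{ZD}. Combining such an estimate with sufficient decrease to get a linear rate is the scheme of Luo and Tseng \cite{LT}.
\item[(iv)] Bounding length by the decrease of a power of the gap is {\L}ojasiewicz's idea \cite{Loj}. One-step discrete forms are used by Absil, Mahony and Andrews \cite{AMA} and, for implicit steps, by Merlet and Pierre \cite{MP}.
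\end{itemize}
Our contribution is the truncated-distance argument of Step 2, which we have not seen elsewhere, and the short proof that it makes possible.

\end{document}
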